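# A short proof of the existence of HYPER designs and of their test-count bound

Claude

*Autonomous unpublished manuscript*

## Abstract

HYPER is a two-stage group testing method of Hong, Dey, Lin, Cleary and Dobriban. Its main guarantee bounds the expected number of tests when the pools have equal size, infections are independent, and test errors are independent. The original argument takes the designs from Baranyai's theorem and the estimate from the Dawson–Sankoff inequality. Here we prove both existence and the bound from first principles. Existence reduces to the fact that a union of two perfect matchings consists of even cycles. This yields one list of pool combinations that is maximally balanced for every batch size, with no divisibility condition on the number of pools. The bound, with or without noise and for any number of splits, follows from one covariance identity and one pointwise inequality. We also recover the best choice of its free parameter. Two accompanying claims of equality are false as originally stated, and we give counterexamples and corrected versions.

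## Introduction

Group testing saves tests by examining pools of specimens. In Dorfman's scheme<sup>1</sup>, each individual joins one pool, and the members of positive pools are retested. More generally, each of $n$ individuals may join $q$ of $m$ pools and be retested when all $q$ are positive. Aldridge<sup>2</sup> analyzed such conservative two-stage schemes for random designs and noiseless tests.

Hong et al.<sup>3</sup> proposed a deterministic scheme, HYPER, which cycles through a factorization of the complete $q$-uniform hypergraph on the pools. Their main theorem bounds its expected number of tests. It appears as their Theorem 4, and its special cases include their Theorem 1 bound and their inequality (1). Their proof applies the Dawson–Sankoff inequality<sup>4;5</sup>, treating noiseless and noisy tests separately.

The deepest ingredient is the existence of the factorization, due to Baranyai<sup>6</sup>. Three approaches to it are relevant here: i) induction on the vertices using integral flows<sup>6;7</sup>; ii) vertex splitting using a rounding lemma for laminar families<sup>8</sup>; and iii) rearrangement of a given coloring of the hyperedges, as in the short elementary proof of Bryant<sup>9</sup>. The last is the simplest earlier proof known to us and the closest to ours. There are also fast constructions for particular $q$, including Beth's<sup>10</sup> and the recent ones of Chee and Etzion<sup>11</sup> for $q\in\{3,4,5,7\}$. Frosini, Picouleau and Rinaldi<sup>12</sup> construct almost regular hypergraphs with a prescribed number of edges.

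We work directly with the list through which HYPER cycles, and balance all its initial segments at once. We then prove the bound in a single computation covering both noise models. Neither proof invokes an outside theorem.

## Results

**One list for every batch size:** Call a set of $q$ pools a *combination*, and put $N=\binom mq$. For all $1\le q\le m$, the combinations can be listed so that, in every initial segment, the numbers of appearances of any two pools differ by at most one (Theorem 1, Supplementary Methods). When $q$ divides $m$, cutting this list into blocks of length $m/q$ gives a factorization.

The proof repairs two pools at a time. For example, take $m=4$ and $q=2$, and balance pools A and D in the lexicographic list:

| Position | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Before | AB | AC | AD | BC | BD | CD |
| Label | A | D | | | D | A |
| After | AB | CD | AD | BC | BD | AC |

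Positions 1, 2, 5 and 6 contain exactly one of A and D. Pair them once by the symmetry A ↔ D (1–5 and 2–6), and once in order of appearance (1–2 and 5–6). Label them A and D alternately around the resulting cycle, and substitute the labels. The first pairing ensures that each combination still occurs once. The second keeps A and D balanced throughout the list.

**The expected number of tests:** Suppose individuals are positive independently with probability $p<1$, and put $r=1-p$. Suppose tests err independently, with sensitivity $\beta$ and specificity $1-\alpha$. For a maximally balanced design with integer pool size $k=nq/m$, define

$$
u=\binom{m-2}{q-2}\left\lceil \frac nN\right\rceil,\qquad
p_1=1-\beta+(\beta-\alpha)r^k,\qquad
p_2=p_1^2+(\beta-\alpha)^2\bigl(r^{2k-u}-r^{2k}\bigr),
\tag{1}
$$

where $u=0$ if $q=1$. For every integer $l\ge2$, the total number $T$ of tests satisfies

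$$
\mathbb ET\le m+nB_l,\qquad
B_l=1-\frac{2q}{l}\,p_1+\frac{q(q-1)}{l(l-1)}\,p_2
\tag{2}
$$

(Theorem 2). This is the full bound of Hong et al. It holds for every maximally balanced design with equal pool sizes, whether or not the design comes from a factorization.

**When the bound is exact:** Equality holds with $l=2$ if $q=1$, or if $q=2$ and either $n\le N$ or $N\mid n$. The original manuscript also asserts equality whenever $N\mid n$ (case (C) of its Theorem 1), and whenever $q=2$ (after its inequality (1)). Both assertions are false in that generality, as the counterexamples in Supplementary Methods show. Proposition 3 gives the correct exact value when $N\mid n$, for every $q$.

## Discussion

The main simplification is combinatorial. Compared with the flow and splitting proofs, there are no partial hyperedges, no strengthened induction hypothesis and no integrality lemma.

The idea of equalizing two vertices by exchanging mirror-image hyperedges comes from Bryant<sup>9</sup>. When the hyperedges are organized into color classes, choosing the exchanges amounts to orienting an auxiliary multigraph on the colors with nearly equal in- and out-degrees. Working with a list removes both the coloring and the orientation step, because consecutive positions provide a second matching. It also gives the property HYPER uses, balance at every stopping point, even when $q\nmid m$. Alternating labels on two matchings is itself a classical device, familiar from the discrepancy of two permutations<sup>13</sup>. Our contribution is to combine it with the exchange.

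The probabilistic part keeps the second-moment strategy of Hong et al. and shortens it. A test's conditional mean is an affine function of the true state of its pool, so noise simply multiplies covariances by $(\beta-\alpha)^2$. This replaces their four-case calculation and their separate noiseless proof. The quadratic inequality in the last step is the standard indicator proof of the Dawson–Sankoff bound<sup>4;5;14</sup>, and we claim no novelty for it.

Repeating the exchange constructs a design, but we make no claim that it competes in speed with the algebraic constructions<sup>10;11</sup>.

## Supplementary Methods

### Maximally balanced designs

Throughout, $1\le q\le m$, $n\ge1$, and $N=\binom mq=\frac mq\binom{m-1}{q-1}$.

**Definition 1.** A *design* assigns a combination of $q$ pools to each of $n$ individuals. It is *maximally balanced* if any two pool sizes differ by at most one, and the numbers of uses of any two combinations differ by at most one.

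Integers that differ by at most one are all equal exactly when their mean is an integer, so this agrees with the definition of Hong et al.

When $q\mid m$, a *factorization* divides the $N$ combinations into classes, each of which partitions the set of pools. A *HYPER design* lists these classes one after another and assigns combinations by cycling through the list. It is maximally balanced, since each class uses every pool once and each full pass uses every combination once.

### Hypergraph factorization from two matchings

For a list $e_1,\dots,e_N$ containing each combination once, let $d_t(x)$ be the number of $i\le t$ with $x\in e_i$.

**Theorem 1** (Existence). *For all $1\le q\le m$, some such list satisfies*

$$
|d_t(x)-d_t(y)|\le1\qquad\text{for all }t\le N\text{ and all pools }x,y.
\tag{3}
$$

*Cycling through it gives a maximally balanced design for every $n$. If $q\mid m$, its consecutive blocks of length $m/q$ form a factorization.*

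*Proof of Theorem 1.* Choose a list minimizing

$$
\Phi=\sum_{t=1}^N\sum_z d_t(z)^2,
$$

and fix distinct pools $x,y$. Call a position *active* if its entry contains exactly one of them. The active entries come in pairs $S\cup\{x\}$, $S\cup\{y\}$. Join the two positions of each pair by a red edge. The number of active positions is therefore even. Join the first to the second, the third to the fourth, and so on, by blue edges.

Each active position meets one edge of each color, so the graph consists of even cycles, possibly of length two. Label the positions $x$ and $y$ alternately around each cycle. In every active entry, replace its member of $\{x,y\}$ by the label of its position.

The ends of a red edge have different labels, so their entries are either kept or interchanged. Hence the new list again contains each combination once. The ends of a blue edge also have different labels, and an initial segment separates the ends of at most one blue edge. Hence the new counts satisfy $|d'_t(x)-d'_t(y)|\le1$ for every $t$.

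The sum $d_t(x)+d_t(y)$ and the counts of all other pools are unchanged. Two integers with a given sum have the least sum of squares exactly when they differ by at most one. Thus no inner sum in $\Phi$ increases, and the $t$-th decreases if $|d_t(x)-d_t(y)|\ge2$. Minimality proves (3).

Each full pass uses every combination once and adds $\binom{m-1}{q-1}$ individuals to every pool. Cycling is therefore maximally balanced for every $n$. Finally, suppose $q\mid m$. At $t=jm/q$ the counts have mean $j$, so by (3) they all equal $j$. Each consecutive block of $m/q$ entries thus uses every pool exactly once. $\square$

### Performance under independent test errors

Individuals are positive independently with probability $p\in[0,1)$, and $r=1-p$. Given their statuses, all test results are independent. A test is positive with probability $\beta$ if it includes a positive individual, and with probability $\alpha$ otherwise. Here $\alpha,\beta\in[0,1]$ are arbitrary. The total $T$ counts the $m$ pooled tests and one retest for each individual whose pools all test positive.

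**Theorem 2** (The bound of Hong et al.). *Consider a maximally balanced design with $k=nq/m$ an integer, such as a HYPER design with $n$ a multiple of $m/q$. Define $u,p_1,p_2$ by (1).*

*(a) The bound (2) holds for every integer $l\ge2$.*

*(b) If $p_1>0$, then $B_l$ is minimized at $l=\lfloor(q-1)p_2/p_1\rfloor+2$.*

*(c) Equality holds in (2) with $l=2$ if $q=1$, or if $q=2$ and either $n\le N$ or $N\mid n$.*

*Proof of Theorem 2.* (a) Fix an individual, and let $G_1,\dots,G_q$ be its pools, viewed as sets of individuals. Each has size $k$. Two pools lie together in $\binom{m-2}{q-2}$ combinations, each used at most $\lceil n/N\rceil$ times, so they share at most $u$ individuals. If $Z_j$ indicates that $G_j$ has no positive member, then

$$
\mathbb EZ_j=r^k,\qquad
\mathbb E[Z_jZ_g]=r^{|G_j\cup G_g|}\le r^{2k-u}\quad(j\ne g).
$$

Let $Y_j$ indicate that $G_j$ tests negative. Given the statuses, the $Y_j$ are independent with means $1-\beta+(\beta-\alpha)Z_j$. Therefore

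$$
\mathbb EY_j=p_1,\qquad
\mathbb E[Y_jY_g]=p_1^2+(\beta-\alpha)^2\operatorname{Cov}(Z_j,Z_g)\le p_2\quad(j\ne g).
\tag{4}
$$

The individual is retested exactly when $X=\sum_jY_j$ is zero. A product of two consecutive integers is nonnegative, so

$$
\mathbf 1\{X=0\}\le\frac{(l-X)(l-X-1)}{l(l-1)}
=1-\frac2l\sum_jY_j+\frac1{l(l-1)}\sum_{j\ne g}Y_jY_g,
\tag{5}
$$

where the last sum is over ordered pairs. By (4), the right side has expectation at most $B_l$. Summing over individuals and adding the $m$ pooled tests gives (2).

(b) The difference

$$
B_{l+1}-B_l=\frac{2q\,[(l-1)p_1-(q-1)p_2]}{l(l^2-1)}
$$

is nonpositive before the stated value of $l$, and positive from that value on.

(c) For $l=2$, inequality (5) is an equality whenever $X\in\{0,1,2\}$. If $q=1$, there are no pairs in (4). If $q=2$, then $|G_1\cap G_2|$ is the number of uses of the individual's own combination. Under either stated condition this equals $\lceil n/N\rceil=u$, so (4) is also an equality. $\square$

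**The noiseless case.** Setting $\alpha=0$ and $\beta=1$ gives $p_1=r^k$ and $p_2=r^{2k-u}$. Thus

$$
\mathbb ET\le m+n\left[1-\frac{2q}{l}r^k+\frac{q(q-1)}{l(l-1)}r^{2k-u}\right],
$$

with a best parameter $l=\lfloor(q-1)r^{k-u}\rfloor+2$, as in Theorem 1 of Hong et al. Both bounds extend to $p=1$ by continuity when $u\le2k$. Otherwise their formulas contain a negative power of zero there.

### Equality cases and exact formulas

Nothing in this section is needed for Theorems 1 and 2.

**Two counterexamples.** Take noiseless tests and $0<p<1$.

First let $m=6$, $q=3$ and $n=N=20$, and fix the individual assigned to ABC. If the only positive individual is the one assigned to ABD, ADE or DEF, then $X$ equals 1, 2 or 3, respectively. Each event has positive probability, while the quadratic in (5) has only two roots. Hence (2) is strict for every $l$, although $N\mid n$.

Next let $m=4$, $q=2$ and $n=8$, so that $u=2$. Four combinations are used only once. For an individual assigned to one of them, $|G_1\cap G_2|=1<u$. Hence (4) is strict, and so is (2), although $q=2$.

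**Exact values.** The first part below replaces the original case (C). The second recovers Theorem 3 of Hong et al.

**Proposition 3.** *Assume the setting of Theorem 2.*

*(i) If $n=\lambda N$ for an integer $\lambda$, then*

$$
\mathbb ET=m+n\sum_{s=0}^q\binom qs\beta^{q-s}(\alpha-\beta)^s\,r^{\,n-\lambda\binom{m-s}{q}}.
$$

*(ii) Suppose $q=1$, or $q=2$ and $n\le N$. With $\gamma=[\beta+(\alpha-\beta)r^{k-1}]^q$,*

$$
\mathbb ET=m+n(p\beta^q+r\gamma).
$$

*If an individual is declared positive exactly when it is retested with a positive result, then the sensitivity is $\beta^{q+1}$ and the specificity is $1-\alpha\gamma$. The positive and negative predictive values, when defined, are*

$$
\frac{p\beta^{q+1}}{p\beta^{q+1}+r\alpha\gamma}
\qquad\text{and}\qquad
\frac{r(1-\alpha\gamma)}{r(1-\alpha\gamma)+p(1-\beta^{q+1})}.
$$

*Proof of Proposition 3.* Given all statuses, a fixed individual is retested with probability

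$$
\prod_{j=1}^q\bigl[\beta+(\alpha-\beta)Z_j\bigr].
\tag{6}
$$

In case (i), each combination is used $\lambda$ times, so exactly $\lambda\binom{m-s}{q}$ individuals avoid any $s$ given pools. A product of $s$ distinct $Z_j$ therefore has mean $r^{\,n-\lambda\binom{m-s}{q}}$. Expanding (6) gives the formula.

In case (ii), the pools $G_j$ are disjoint apart from the fixed individual. If that individual is positive, (6) equals $\beta^q$. Given that it is negative, the $Z_j$ are independent with mean $r^{k-1}$, so (6) has mean $\gamma$. This gives $\mathbb ET$. The retest is then positive with probability $\beta$ or $\alpha$, respectively, which gives the sensitivity and specificity. Bayes' rule gives the predictive values. $\square$
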